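# A Short Proof of the VC-Dimension Bound for Affine Images of Semi-Algebraic Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much algebraic geometry does it take to show that a known object can be located from few random samples? Ben-David and Lindenbaum proved that the affine images of a semi-algebraic set of degree $(k,m)$ in $\mathbb{R}^n$ form a class of VC-dimension $O(n^2\log nkm)$. Their argument rests on Milnor's bound on the topology of real algebraic sets. We give a short proof from first principles. A single explicit polynomial has a separate local maximum for every labeling of the sample, and its critical points are counted by counting monomials. A variant of the argument recovers the stronger bound $O(n^2\log km)$ of Goldberg and Jerrum.

**Keywords:** learning theory, Vapnik-Chervonenkis dimension, localization, semi-algebraic sets, sign patterns

## 1. Introduction

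In the task of *localization*, a learner knows the shape of an object and has to infer its position from labeled points. The number of points required is governed by the VC-dimension of the class of transformed copies of the object. The main theorem of Ben-David and Lindenbaum (1998, Theorem 2) bounds this dimension by $O(n^2\log nkm)$ when the transformations are affine and the object is described by $k$ polynomial inequalities of degree $m$ in $n$ variables. Our purpose is to prove this theorem using only calculus and linear algebra.

The difficulty lies in counting the sign patterns of a list of polynomials. Ben-David and Lindenbaum obtain the count from a theorem of Milnor (1964), whose proof uses approximation by smooth hypersurfaces, Morse theory and Bézout's theorem. Goldberg and Jerrum (1995), working independently, obtain it from a theorem of Warren (1968). Simpler treatments of these tools have appeared since. Akama, Irie, Kawamura and Uwano (2010) simplified the proof of Warren's bound. Solymosi and Tao (2012, Appendix A) count the regions cut out by a polynomial through an induction on the dimension, a generic perturbation of the critical point equations, and Bézout's theorem.¹ For *zero* patterns, Rónyai, Babai and Ganapathy (2001) found a proof by linear algebra alone, but it does not distinguish positive values from negative ones.

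We too count critical points, but of a polynomial from which high even powers of the variables have been subtracted. This device is familiar from algorithms in real algebraic geometry and optimization.² Here it does two jobs at once. It traps a maximum inside each region of interest, whether bounded or not, and it turns the equations for a critical point into rules for lowering degrees. Since we only wish to count, the subtracted term never has to be removed. The proof therefore needs no connected components, general position, passage to a limit, induction on the dimension, or Bézout's theorem.

Section 2 contains the whole proof. Section 3, which is not needed for the main theorem, removes $n$ from the logarithm. Section 4 draws the consequences for localization in the plane.

## 2. The VC-dimension of classes of affine images

Throughout, $n,k,m$ are positive integers, logarithms are to base 2, and degree means total degree.

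**Definition 1.**

- A set $V\subseteq\mathbb{R}^n$ is *semi-algebraic of degree $(k,m)$* if it is a boolean combination of $k$ sets $\{x: f_j(x)>0\}$, where each $f_j$ is a real polynomial of degree at most $m$.
- $C_{\mathcal A}(V)$ is the class of images of $V$ under affine transformations of $\mathbb{R}^n$. As in (Ben-David & Lindenbaum, 1998), the transformations are taken to be invertible.
- A class *shatters* a finite set $S$ if its members cut out all the subsets of $S$. Its *VC-dimension* is the supremum of the sizes of the sets it shatters.

### 2.1. From images to patterns

We begin with the reduction used both by Ben-David and Lindenbaum and by Goldberg and Jerrum.

**Definition 2.** The *pattern* of polynomials $g_1,\dots,g_s$ at a point $t\in\mathbb{R}^p$ is the set $\{i: g_i(t)>0\}$.

**Claim 1.** *Let $V$ have degree $(k,m)$ and let $p=n^2+n$. If $C_{\mathcal A}(V)$ shatters $N$ points, then some list of $kN$ polynomials of degree at most $m$ on $\mathbb{R}^p$ has at least $2^N$ patterns.*

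**Proof:** Describe a transformation $H$ by the coefficients $t=(M,b)\in\mathbb{R}^p$ of its inverse. Then $x\in H(V)$ exactly when $Mx+b\in V$. If $x_1,\dots,x_N$ are the shattered points, the subset cut out by $H(V)$ is therefore determined by the pattern at $t$ of the $kN$ polynomials $(M,b)\mapsto f_j(Mx_l+b)$. Each of these has degree at most $m$. □

### 2.2. Counting patterns

A *critical point* of a polynomial is a point at which all its partial derivatives vanish.

**Lemma 1.** *Let $D\ge1$ and let $P$ be a polynomial of degree at most $D$ on $\mathbb{R}^p$. Then $P(t)-\sum_{j=1}^p t_j^{D+1}$ has at most $D^p$ critical points.*

**Proof:** Let $Z$ be a finite set of critical points. On $Z$ we have

$$t_j^D=\frac{1}{D+1}\,\frac{\partial P}{\partial t_j}\qquad(j=1,\dots,p),$$

and the right-hand side has degree less than $D$. So a monomial in which some exponent is at least $D$ agrees on $Z$ with a polynomial of smaller degree. Repeating this, we find that every polynomial agrees on $Z$ with a linear combination of the $D^p$ monomials whose exponents are all less than $D$.

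Every real function on $Z$ is the restriction of a polynomial, because $\prod_{y\in Z\setminus\{z\}}\|t-y\|^2$ is nonzero at $z$ and zero on the rest of $Z$. Thus $D^p$ functions span a space of dimension $|Z|$, and $|Z|\le D^p$. □

**Lemma 2.** *Polynomials $g_1,\dots,g_s$ of degree at most $m$ on $\mathbb{R}^p$ have at most $(2sm+1)^p$ patterns.*

**Proof:** Let $W$ consist of one point for each pattern. Take $\epsilon>0$ smaller than every positive value $g_i(w)$ with $w\in W$, and put $h_i=g_i-\epsilon$. Then $h_i(w)$ is positive if $i$ belongs to the pattern at $w$, and negative otherwise. Hence the open sets

$$U_w=\{t: h_i(t)h_i(w)>0\text{ for all }i\}\qquad(w\in W)$$

are pairwise disjoint, and $w\in U_w$. Define

$$F(t)=\lambda\prod_{i=1}^s h_i(t)^2-\sum_{j=1}^p t_j^{2sm+2},$$

with $\lambda$ so large that $F>0$ on the finite set $W$.

The product has degree at most $2sm$, so $F(t)\to-\infty$ as $\|t\|\to\infty$. For each $w\in W$, therefore, $F$ attains a maximum over the closed set $\{t: h_i(t)h_i(w)\ge0\text{ for all }i\}$, say at $z$. Since $F(z)\ge F(w)>0$, no $h_i$ vanishes at $z$. So $z$ lies in the open set $U_w$, and is a critical point of $F$.

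We have found $|W|$ distinct critical points of $F$. Lemma 1, with $D=2sm+1$, completes the proof. □

### 2.3. The bound on the VC-dimension

**Theorem 1 (Ben-David & Lindenbaum, 1998).** *Let $V\subseteq\mathbb{R}^n$ be semi-algebraic of degree $(k,m)$, and let $p=n^2+n$. Then*³

$$VCdim(C_{\mathcal A}(V))\le 2p\log(6pkm)=O(n^2\log nkm).$$

**Proof:** Suppose that $N\ge1$ points are shattered. By Claim 1 and Lemma 2,

$$2^N\le(2kmN+1)^p\le(3kmN)^p.$$

Write $u=N/p$. Taking $p$-th roots and using $u/2\le2^{u/2}$, we get

$$2^u\le 3pkm\,u\le 6pkm\,2^{u/2}.\tag{1}$$

Hence $u\le2\log(6pkm)$. □

## 3. Removing the dimension from the logarithm

Goldberg and Jerrum (1995) deduce from Warren's theorem a bound with no $n$ inside the logarithm. This improvement is also within reach of Lemma 1. We replace the product in $F$ by a sum in which at most $p$ terms are active at a maximum.⁴ The one additional algebraic fact we need is that a field generated over $K$ by $p$ elements cannot contain $p+1$ elements that are algebraically independent over $K$.

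**Lemma 3.** *If $s\ge p$, then polynomials $g_1,\dots,g_s$ of degree at most $m$ on $\mathbb{R}^p$ have at most $(6ems/p)^p$ patterns.*

**Proof:** Take $W$ and $\epsilon$ as in Lemma 2, and let $K$ be the countable field generated by the coefficients of the $g_i$. Choose $\epsilon_1,\dots,\epsilon_s\in(0,\epsilon)$ algebraically independent over $K$. They can be chosen one at a time, since each step excludes only countably many values. Put $h_i=g_i-\epsilon_i$, and define the disjoint sets $U_w$ as before. If $h_i(t)=0$ then $\epsilon_i\in K(t_1,\dots,t_p)$, so at most $p$ of the $h_i$ vanish at any one point.

Let $Q(t)=\sum_j t_j^{2m+2}$, fix $R>\max_{w\in W}Q(w)$, and let $B$ be the compact set $\{t:Q(t)\le R\}$. For every set $J$ of $p+1$ indices, $\max_{i\in J}|h_i|$ has a positive minimum on $B$. After multiplying all the $h_i$ by a large positive constant, we may therefore assume that:

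- at each point of $B$, at most $p$ indices satisfy $|h_i|<1$;
- $|h_i(w)|\ge1$ for all $i$ and all $w\in W$.

Fix $w\in W$, let $\sigma_i\in\{-1,1\}$ be the sign of $h_i(w)$, and define

$$F_w(t)=-R\sum_{i=1}^s\max\{0,\,1-\sigma_ih_i(t)\}^2-Q(t).$$

This function is continuously differentiable and tends to $-\infty$ as $\|t\|\to\infty$. It has a global maximum at some point $z$, and $F_w(z)\ge F_w(w)=-Q(w)>-R$. All the terms of $F_w$ are nonpositive, so $Q(z)<R$ and $\sigma_ih_i(z)>0$ for every $i$. Thus $z\in B\cap U_w$, and the set $I=\{i:\sigma_ih_i(z)<1\}$ has at most $p$ elements.

The terms with $i\notin I$ have zero gradient at $z$. Hence $z$ is a critical point of the polynomial

$$-R\sum_{i\in I}(1-\sigma_ih_i(t))^2-Q(t).$$

This polynomial is determined by $I$ and $(\sigma_i)_{i\in I}$. As $w$ varies, the number of such polynomials is at most $\sum_{j=0}^p2^j\binom sj\le(2es/p)^p$. By Lemma 1, each has at most $(2m+1)^p\le(3m)^p$ critical points. Distinct points $w$ give distinct points $z$, so $|W|\le(6ems/p)^p$. □

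**Theorem 2.** *With $V$ and $p$ as in Theorem 1,*

$$VCdim(C_{\mathcal A}(V))\le2p\log(12ekm).$$

**Proof:** Suppose that $N=up$ points are shattered. We may assume $u\ge1$. Claim 1 and Lemma 3 give $2^u\le6ekm\,u\le12ekm\,2^{u/2}$, and the bound follows. □

This is the bound of Goldberg and Jerrum, with $12e$ in place of their $8e$.

## 4. The implications for localization in the plane

In vision problems the transformations often come from a smaller family than the full affine group. Our argument applies unchanged.

**Corollary 1.** *Fix $q\ge1$. Let $T$ be a family of affine transformations whose inverses lie in a $q$-dimensional affine subspace of $\mathbb{R}^{n^2+n}$. If $V$ has degree $(k,m)$, then the class of $T$-images of $V$ has VC-dimension at most $(q+o(1))\log(km)$ as $km\to\infty$.*

**Proof:** Restricting the polynomials of Claim 1 to the subspace does not increase their degrees, so (1) holds with $q$ in place of $p$. Thus $u=N/q$ satisfies $u\le2\log(6qkm)$. The first inequality in (1) now gives

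$$u\le\log(3qkm)+\log\bigl(2\log(6qkm)\bigr)=(1+o(1))\log(km).\qquad\square$$

In the plane we may take $q=2$ for translations and $q=6$ for all affine transformations. For orientation-preserving Euclidean and similarity transformations we may take $q=4$, since the matrices of their inverses have the form $\left(\begin{smallmatrix}a&-c\\c&a\end{smallmatrix}\right)$. This yields the asymptotic bounds in Corollary 2 of (Ben-David & Lindenbaum, 1998), with the coefficient 4 in place of 5 for similarities. These are the VC-dimension estimates from which that paper concludes that the sample size needed for localization grows at most logarithmically with the complexity of the object.

## Notes

1. Among the proofs of such counting bounds known to us, that of Solymosi and Tao is the closest to Section 2.2. Lotz and Natarajan (2026) give a recent account of Milnor's construction, in the Pfaffian setting, which also uses the theorems of Sard and Bézout. We did not have the full text of Akama et al. at hand, and have not compared it with our proof line by line.
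2. The ingredients of Section 2 are known, and we claim only their arrangement into a direct proof. Deforming a polynomial by high even powers belongs to the critical point method (see Basu, Pollack & Roy, 2006, Chapter 12). Lemma 1 is the easy half of the fact that the resulting equations form a Gröbner basis, as used by Hanzon and Jibetean (2001) and by Parrilo and Sturmfels (2003, Section 5.1). The shift by $\epsilon$ is standard, and the product of all the polynomials already appears in the proof of Ben-David and Lindenbaum. Choosing one point per pattern and comparing with the dimension of a space of polynomials is in the spirit of Rónyai et al.
3. As usual, logarithms inside $O(\cdot)$ are read as being at least 1.
4. Shifting the polynomials so that at most $p$ vanish together, and then summing over subsets of at most $p$ of them, follows Warren (1968). The function $-F_w$ is a regularized squared hinge loss, and $I$ plays the role of the set of support vectors (Cortes & Vapnik, 1995).
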